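# On Tolerances, Degeneracy, and Alternating Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating Poisson regression (CP-APR) is a standard method for factorizing tensors of counts. Chi and Kolda proved that its limit points with positive weights are KKT points, provided that every subproblem is strictly convex and is solved exactly. We replace these hypotheses by a stopping rule for the inner loop and prove convergence of the whole sequence of rank-one components, for every data tensor and every rank. In sweep $k$, an inner loop may take any number of steps that lower the objective by at least $\tau_k^2$, together with $L_k$ further steps. Convergence to a KKT point holds whenever $\sum\tau_k=\infty$, $\tau_k\ge k^{-1-o(1)}$, and $L_k=k^{o(1)}$. This follows from a theorem for a general class of solvers, and for that class the three conditions are also necessary. For exact solves we show that a weakened rank condition in $N-2$ of the $N$ modes makes the fitted values at the nonzero counts converge. Without any rank condition, the exact method can have no KKT limit point.

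## 1. Introduction

Counts indexed by several attributes, such as term, author, and journal, are often summarized by a few nonnegative rank-one tensors. Let $\mathcal X\ge0$ have size $I_1\times\cdots\times I_N$, with $N\ge2$. Poisson tensor factorization seeks a model

$$\mathcal M=\sum_{r=1}^R\mathcal T_r,\qquad \mathcal T_r=\lambda_r\,\mathbf a^{(1)}_r\circ\cdots\circ\mathbf a^{(N)}_r, \tag{1.1}$$

that minimizes

$$f(\mathcal M)=\sum_{\mathbf i}\big(m_{\mathbf i}-x_{\mathbf i}\log m_{\mathbf i}\big). \tag{1.2}$$

The *weights* $\lambda_r$ are nonnegative, the columns $\mathbf a_r^{(n)}$ of the *factor matrices* $\mathbf A^{(n)}$ are probability vectors, and the $\mathcal T_r$ are the *components*.

CP-APR sweeps through the modes and minimizes $f$ over one factor matrix at a time. Chi and Kolda [7, Theorem 3.5] showed that a limit point with $\boldsymbol\lambda>0$ is a Karush–Kuhn–Tucker (KKT) point if the subproblems are strictly convex and are solved exactly. Strict convexity requires at least $R\max_nI_n$ nonzero counts. It fails for the SIAM publication data of [7], which has 64,133 nonzeros where 69,550 are needed. The subproblems are also solved in practice by an inner loop that must be stopped.

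Strict convexity cannot simply be deleted from that theorem (§6.1). We therefore ask how far the inner loops may be run if nothing is assumed about the data.

### 1.1. Contributions

- We prove convergence of the components, with rates, for a general class of inexact solvers (Theorem 3.4). No rank condition, proximal term, or lower bound on the variables is needed, and weights may tend to zero. The usual quadratic sufficient decrease condition is allowed to fail.
- We apply the theorem to multiplicative and projected gradient loops of unbounded length (Theorem 4.2). For example, each loop of sweep $k$ may run until a step gains less than $1/k^2$, and then take $\lfloor\exp\sqrt{\log k}\rfloor$ more steps. The limit is a KKT point.
- We prove that the conditions of Theorem 3.4 are necessary (§6). For every summable sequence of tolerances, a fixed positive $8\times8\times8$ count tensor has a run in our class with no KKT limit point.
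- For exact solves, we weaken the rank condition of [7] and impose it in only $N-2$ modes (Theorem 5.3). The fitted values at the nonzero counts then converge, and all limit points are KKT points. Under the hypotheses of [7, Theorem 3.5], the whole sequence converges.

### 1.2. Related Work

Powell [15] showed that exact coordinate minimization can cycle with three blocks, and our first example follows his six-step pattern. Grippo and Sciandrone [10] obtained stationarity of limit points under strict quasiconvexity in all but two blocks. Exempting two modes in Theorem 5.3 is their idea; we add convergence of the fitted values. Xu and Yin [16] proved whole-sequence convergence when the block problems are uniformly strongly convex or are modified by proximal terms. Lyu and Li [14] obtain stationary limit points by confining the updates to balls whose radii are square summable but not summable.

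Whole-sequence results usually follow the scheme of Attouch, Bolte, and Svaiter [2], with rates going back to [1]. That scheme requires a decrease of at least a fixed multiple of the squared step length. The extension by Frankel, Garrigos, and Peypouquet [9] allows variable coefficients but keeps this requirement. Bonettini, Prato, and Rebegoldi [4] allow a bounded number of proximal gradient steps per block. A long inner loop on a degenerate subproblem need not satisfy the requirement, and Lemma 3.6 is our substitute for it.

The multiplicative step is due to Lee and Seung [12]. The convergence results of Hien and Gillis [11] and Leplat [13] for Kullback–Leibler factorization keep the factors above a positive floor. To reach the boundary we use square-root coordinates, as Chen and So [6] and Chen, Fan, and So [5] do for entropic Bregman methods. For loops of bounded length, that device can be combined with the standard argument of [2], and we do not count that case among our contributions. To our knowledge, the results for unbounded loops and the characterization of the schedules are new.

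## 2. Notation and Preliminaries

### 2.1. Notation

We largely follow [7]. The symbols $\ast$ and $\odot$ denote the elementwise and Khatri–Rao products, $\mathbf E$ is an all-ones matrix, and $\mathbf X_{(n)}$ is the mode-$n$ unfolding. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1$ for the sum of absolute values. Powers, minima, and maxima of matrices are elementwise, with $0^0=1$.

Let $S$ be the support of $\mathcal X$. The logarithms in (1.2) are taken only over $S$. Slices of $\mathcal X$ that are identically zero are assumed to have been deleted.

For $\mathbf A\ge0$ and $\mathbf G$ of the same size, let $[\mathbf G]_{\mathbf A}$ have entry $g$ where $a>0$ and $\min(g,0)$ where $a=0$. Its norm is the distance from $-\mathbf G$ to the normal cone of the nonnegative orthant at $\mathbf A$. The map $\mathbf G\mapsto[\mathbf G]_{\mathbf A}$ is 1-Lipschitz, and $|\min(\mathbf A,\mathbf G)|\le|[\mathbf G]_{\mathbf A}|$.

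The letters $c$ and $C$ denote positive constants. They may change from line to line and depend on the run, but they do not depend on the iteration.

### 2.2. The Łojasiewicz Inequality

We use the following result of Bolte, Daniilidis, and Lewis.

**Theorem 2.1** ([3, Theorem 3.1]). *Let $F$ be real analytic on an open set $U\subset\mathbb R^q$, let $K\subset U\cap[0,\infty)^q$ be compact, and let $f_*\in\mathbb R$. There are $\theta\in[\frac12,1)$ and $\eta,C>0$ such that*
$$|F(\mathbf w)-f_*|^\theta\le C\,\big\|[\nabla F(\mathbf w)]_{\mathbf w}\big\|\quad\text{whenever }\mathbf w\in K\text{ and }|F(\mathbf w)-f_*|\le\eta .$$

In [3] the inequality is stated near a critical point of a subanalytic function that is continuous on its closed domain. We apply it to $F$ restricted to the intersection of the orthant with a small closed ball. Near a noncritical point the inequality is immediate. A finite cover of $K\cap\{F=f_*\}$ gives the form above.

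## 3. CP-APR with Inexact Subproblem Solves

### 3.1. The Optimization Problem

Let $\Omega$ be the set of parameters $(\boldsymbol\lambda;\mathbf A^{(1)},\dots,\mathbf A^{(N)})$ allowed in (1.1). We use $\mathcal M$ for both the parameters and the tensor. The problem is

$$\min_{\mathcal M\in\Omega}f(\mathcal M). \tag{3.1}$$

We compare models through their components, setting
$$\operatorname{dist}(\mathcal M,\mathcal M')=\sum_r\|\mathcal T_r-\mathcal T'_r\|_1 .$$
Both $\lambda_r$ and $\lambda_r\mathbf a_r^{(n)}$ are obtained by summing entries of $\mathcal T_r$. Convergence of the components thus gives convergence of the tensor, of all weights, and of every column whose weight has a positive limit.

When $f(\mathcal M)$ is finite, let $\mathcal Y$ equal $x_{\mathbf i}/m_{\mathbf i}$ on $S$ and zero elsewhere. Put $\boldsymbol\Lambda=\operatorname{diag}(\boldsymbol\lambda)$ and

$$\boldsymbol\Pi^{(n)}=\Big(\bigodot_{m\ne n}\mathbf A^{(m)}\Big)^{\mathsf T},\qquad \boldsymbol\Phi^{(n)}=\mathbf Y_{(n)}\boldsymbol\Pi^{(n)\mathsf T},\qquad \mathbf D^{(n)}=(\mathbf E-\boldsymbol\Phi^{(n)})\boldsymbol\Lambda,$$

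with the product ordered to match the unfolding. The rows of $\boldsymbol\Pi^{(n)}$ sum to one. Also put
$$q_r=\langle\mathcal Y,\mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(N)}\rangle=\sum_ia^{(n)}_{ir}\Phi^{(n)}_{ir}.$$
Then $\partial f/\partial\mathbf A^{(n)}=\mathbf D^{(n)}$ and $\partial f/\partial\lambda_r=1-q_r$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *Each level set $\Omega_\zeta=\{\mathcal M\in\Omega:f(\mathcal M)\le\zeta\}$ is compact. On it, $c\le m_{\mathbf i}\le C$ for $\mathbf i\in S$, the matrices $\boldsymbol\Phi^{(n)}$ are bounded and continuous, and $\mathcal Y$ and $\mathbf D^{(n)}$ are Lipschitz with respect to $\operatorname{dist}$.*

We need the KKT test of [7, Theorem 3.3] in a form that allows zero weights.

**Lemma 3.2.** *A model with finite objective is a KKT point of (3.1) if and only if*
$$\min(\mathbf A^{(n)},\mathbf D^{(n)})=0\ \text{ for all }n,\qquad q_r\le1\ \text{ for all }r. \tag{3.2}$$

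*Proof.* The KKT conditions say that $\min(\lambda_r,1-q_r)=0$ and that $\min(a^{(n)}_{ir},D^{(n)}_{ir}-\mu_{nr})=0$ for some multipliers $\mu_{nr}$. Complementarity gives
$$\mu_{nr}=\sum_ia^{(n)}_{ir}D^{(n)}_{ir}=\lambda_r(1-q_r)=0,$$
so (3.2) holds. Conversely, (3.2) gives $\lambda_r(1-q_r)=0$, and we may take $\mu_{nr}=0$. ∎

### 3.2. Main Loop: Admissible Updates

With the other modes fixed, $\mathbf M_{(n)}=\mathbf B\boldsymbol\Pi^{(n)}$, where $\mathbf B=\mathbf A^{(n)}\boldsymbol\Lambda$. The objective becomes a convex function $f_n(\mathbf B)$ with gradient $\mathbf E-\boldsymbol\Phi^{(n)}$.

> **Algorithm 1** (CP-APR with a general solver). Choose $\mathcal M_1\in\Omega$ with $\zeta=f(\mathcal M_1)<\infty$. For sweeps $k=1,2,\dots$ and modes $n=1,\dots,N$:
>
> 1. Set $\mathbf B=\mathbf A^{(n)}\boldsymbol\Lambda$.
> 2. Find $\mathbf B^+\ge0$ with $f_n(\mathbf B^+)\le f_n(\mathbf B)$.
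> 3. Let $\boldsymbol\lambda$ be the column sums of $\mathbf B^+$ and $\mathbf A^{(n)}$ its normalized columns. For a zero column, use any probability vector.

We call lines 1–3 an *update*. Let $\mathcal M_k$ be the model at the start of sweep $k$, and put
$$f_*=\lim_k f(\mathcal M_k),\qquad e_k=f(\mathcal M_k)-f_*,\qquad\Delta_k=e_k-e_{k+1}.$$

Fix $p\in\{1,2\}$. The *gain*, *move*, and *residual* of an update are
$$\delta=f_n(\mathbf B)-f_n(\mathbf B^+),\qquad d=\big\|(\mathbf B^+)^{1/p}-\mathbf B^{1/p}\big\|,\qquad \rho=\Big\|\big[(\mathbf B^+)^{1-1/p}\ast\nabla f_n(\mathbf B^+)\big]_{\mathbf B^+}\Big\|.$$
For $p=1$, $\rho$ is the usual KKT residual of the subproblem, and it vanishes exactly at minimizers. The choice $p=2$ is suited to multiplicative steps. In both cases an update changes the model by

$$\operatorname{dist}(\mathcal M,\mathcal M^+)=\|\mathbf B^+-\mathbf B\|_1\le Cd. \tag{3.3}$$

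**Definition 3.3.** A *schedule* consists of a nondecreasing sequence of integers $L_k\ge1$ and a nonincreasing sequence of tolerances $\tau_k>0$. A run of Algorithm 1 is *admissible* if there is a constant $C$ such that every update of every sufficiently late sweep $k$ satisfies

$$d+\rho\le C\left(\sqrt{L_k\,\delta}+\frac{\delta}{\tau_k}\right). \tag{3.4}$$

The classical requirement is $d+\rho\le C\sqrt\delta$, which forces the moves to tend to zero. In contrast, (3.4) allows a move of order one in exchange for a gain of order $\tau_k$.

### 3.3. Convergence Theory

Our main result determines which schedules guarantee convergence.

**Theorem 3.4** (Convergence of CP-APR). *Suppose that the schedule satisfies*

$$\sum_k\tau_k=\infty, \tag{S1}$$
$$L_k+\frac1{k\tau_k}=O(k^\nu)\quad\text{for every }\nu>0. \tag{S2}$$

*Then for all $N$, $\mathcal X$, and $R$, every admissible run has the following properties.*

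*(a) $\sum_k\operatorname{dist}(\mathcal M_k,\mathcal M_{k+1})<\infty$. Thus the components converge, and all limit points $\mathcal M_*$ have the same components.*

*(b) If $p=1$, every limit point is a KKT point of (3.1).*

*(c) Let $\theta$ be the exponent in Lemma 3.5. If $\theta>\frac12$, then*
$$e_k\le k^{-\frac1{2\theta-1}+o(1)},\qquad\operatorname{dist}(\mathcal M_k,\mathcal M_*)\le k^{-\frac{1-\theta}{2\theta-1}+o(1)}.$$
*If $\theta=\frac12$, both quantities are $O(\exp(-ck/L_k))$.*

*Conversely, if (S1) or (S2) fails, some positive integer tensor has a run that is admissible for both values of $p$ and whose components do not converge.*

For $L_k=\lceil k^a\rceil$ and $\tau_k=k^{-b}$ with $a,b\ge0$, the criterion reads $a=0$ and $b\le1$. The tolerance $1/(k\log(k+1))$ is allowed, while $1/(k\log^2(k+1))$ is not.

The converse is proved in §6. The direct part needs two lemmas. In the first, the move of the first update does not enter the bound; this will be used in §5.

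**Lemma 3.5.** *Given $\zeta$, $f_*$, and $p$, there are $\theta\in[\frac12,1)$ and $\eta,C>0$ with the following property. Let $N$ consecutive updates, one in each mode and in any order, start in $\Omega_\zeta$ and end at $\mathcal Z$. Let $d_j$ and $\rho_j$ belong to the $j$th of them, and put*
$$\xi=\sum_{j=1}^N\rho_j+\sum_{j=2}^Nd_j.$$
*Then at $\mathcal Z$,*
$$\Big\|\big[(\mathbf A^{(n)})^{1-1/p}\ast\mathbf D^{(n)}\big]_{\mathbf A^{(n)}}\Big\|\le C\xi\quad\text{for all }n. \tag{3.5}$$
*If $|f(\mathcal Z)-f_*|\le\eta$, then also $|f(\mathcal Z)-f_*|^\theta\le C\xi$.*

*Proof.* Let the $j$th update be the one in mode $n$, and let $\mathcal Z'$ be its output. At $\mathcal Z'$, column $r$ of $(\mathbf A^{(n)})^{1-1/p}\ast\mathbf D^{(n)}$ is $\lambda_r^{1/p}$ times column $r$ of $(\mathbf B^+)^{1-1/p}\ast\nabla f_n(\mathbf B^+)$. If $\lambda_r>0$, the $r$th columns of $\mathbf A^{(n)}$ and $\mathbf B^+$ have the same zeros. So the left side of (3.5) is at most $C\rho_j$ at $\mathcal Z'$. Later updates leave $\mathbf A^{(n)}$ unchanged. By Lemma 3.1 and (3.3), they change $\mathbf D^{(n)}$ by at most $C\sum_{l>j}d_l$. This proves (3.5).

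Let $F(\mathbf W^{(1)},\dots,\mathbf W^{(N)})$ be the value of $f$ at the tensor
$$\sum_r(\mathbf w_r^{(1)})^p\circ\cdots\circ(\mathbf w_r^{(N)})^p.$$
It is analytic where this tensor is positive on $S$. Let $n'$ be the mode updated last. Represent $\mathcal Z$ by $\mathbf W^{(n')}=(\mathbf A^{(n')}\boldsymbol\Lambda)^{1/p}$ and $\mathbf W^{(n)}=(\mathbf A^{(n)})^{1/p}$ for $n\ne n'$. All such representatives of models in $\Omega_\zeta$ lie in one compact subset of the domain of $F$.

At this point $\|[\partial F/\partial\mathbf W^{(n')}]_{\mathbf W^{(n')}}\|=p\rho_N$. For $n\ne n'$ we have $\partial F/\partial\mathbf W^{(n)}=p(\mathbf A^{(n)})^{1-1/p}\ast\mathbf D^{(n)}$. Hence $\|[\nabla F]_{\mathbf W}\|\le C\xi$ by (3.5), and Theorem 2.1 finishes the proof. ∎

**Lemma 3.6.** *Assume (S1) and (S2), and let $\theta\in[\frac12,1)$. Let $e_k$ be nonincreasing with limit zero, and put*
$$\Delta_k=e_k-e_{k+1},\qquad h_k=\sqrt{L_k\Delta_k}+\Delta_k/\tau_k.$$
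*If $e_{k+1}^\theta\le Ch_k$ for all large $k$, then $\sum h_k<\infty$. Moreover, $e_k$ and $\sum_{j\ge k}h_j$ obey the respective bounds in Theorem 3.4(c).*

*Proof.* We may assume that all $e_k$ are positive. For large $k$ we have $\Delta_k\le1$, so
$$e_k^\theta\le e_{k+1}^\theta+\Delta_k^\theta\le e_{k+1}^\theta+\sqrt{\Delta_k}\le Ch_k .$$
Each large $k$ therefore satisfies at least one of
$$\text{(I)}\quad\Delta_k\ge c\,e_k^{2\theta}/L_k,\qquad\qquad\text{(II)}\quad\Delta_k\ge c\,\tau_ke_k^\theta .$$
Let $K$ range over large powers of two. Call $K$ *good* if (I) holds for at least half of the indices in $[K,2K)$. We show that all large $K$ are good.

Suppose first that $K$ is good. If $\theta>\frac12$, convexity of $t^{1-2\theta}$ turns (I) into $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge c/L_k$. If $\theta=\frac12$, (I) gives $e_{k+1}\le e_k\exp(-c/L_k)$. Since $e_k$ is nonincreasing at the other indices, we obtain

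$$e_{2K}\le\begin{cases}C(L_{2K}/K)^{\gamma},\quad\gamma=\dfrac1{2\theta-1}>1,&\theta>\frac12,\\[6pt] C\exp(-cK/L_{2K}),&\theta=\frac12.\end{cases} \tag{3.6}$$

By (S2), it follows that $e_{2K}\le1/K$ for every large good $K$.

Suppose next that $K$ is not good. Concavity of $t^{1-\theta}$ turns (II) into $e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge c\tau_k$. Hence

$$e_K^{1-\theta}-e_{2K}^{1-\theta}\ge cK\tau_{2K}. \tag{3.7}$$

The left sides of (3.7) are summable over all powers of two. The right sides are not, by (S1) and Cauchy's condensation test. So there are infinitely many good $K$. If $K$ is large and good but $2K$ is not, then (3.7) at $2K$ gives
$$cK\tau_{4K}\le e_{2K}^{1-\theta}\le K^{-(1-\theta)},$$
which contradicts (S2). By induction, all large $K$ are good.

Now (3.6) and monotonicity give the bounds on $e_k$. For $\theta>\frac12$, the Cauchy–Schwarz inequality and (S2) give
$$\sum_{K\le k<2K}h_k\le\sqrt{KL_{2K}e_K}+\frac{e_K}{\tau_{2K}}\le K^{-(\gamma-1)/2+o(1)} .$$
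Summing over $K$ proves the claim, because $(\gamma-1)/2=(1-\theta)/(2\theta-1)>0$. For $\theta=\frac12$, we have $h_j\le Cj^2\sqrt{e_j}$. Thus $\sum_{j\ge k}h_j\le Ce_k^{1/4}\sum_jj^2e_j^{1/4}$, and the last series converges by (3.6) and (S2). ∎

*Proof of Theorem 3.4(a)–(c).* Every update of a late sweep $k$ has $d+\rho\le Ch_k$. Applying Lemma 3.5 to this sweep gives $e_{k+1}^\theta\le Ch_k$, so Lemma 3.6 applies. By (3.3), $\operatorname{dist}(\mathcal M_k,\mathcal M_{k+1})\le Ch_k$. This proves (a) and (c).

Let $p=1$. At $\mathcal M_{k+1}$, (3.5) gives $\|\min(\mathbf A^{(n)},\mathbf D^{(n)})\|\le Ch_k$ for all $n$. The residual of the last update gives $\Phi^{(N)}_{ir}\le1+Ch_k$, and so $q_r\le1+Ch_k$. Since $h_k\to0$, every limit point satisfies (3.2). ∎

## 4. Solving the Subproblem with Unbounded Inner Loops

Admissibility can be enforced by a stopping rule, without knowing anything about the subproblem. The rule rests on two one-step estimates, proved in Appendix B. We call a model *positive* if all its weights and factor entries are positive.

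**Lemma 4.1.** *Each of the following updates satisfies $d+\rho\le C\sqrt\delta$, uniformly over starting models in $\Omega_\zeta$.*

*(a) The multiplicative step $\mathbf B^+=\mathbf B\ast\boldsymbol\Phi^{(n)}$ from a positive model, with $p=2$. This step preserves positivity.*

*(b) The projected gradient step $\mathbf B^+=\max(\mathbf B-\mu\nabla f_n(\mathbf B),0)$, with $p=1$ and a sufficiently small fixed $\mu>0$.*

> **Algorithm 2** (Subproblem solver for sweep $k$).
>
> 1. Starting from $\mathbf B$, take successive steps of the chosen type, at least one.
> 2. Stop at any time, but no later than the moment at which $L_k$ of the steps have had gain less than $\tau_k^2$.

The loop terminates because $f$ is bounded below. The rule covers a loop of exactly $L_k$ steps. It also covers a loop with no iteration cap that stops when the gain first falls below $\tau_k^2$.

**Theorem 4.2** (Convergence with unbounded inner loops). *Assume (S1) and (S2), and solve the subproblems by Algorithm 2. Use either multiplicative steps from any positive $\mathcal M_1$, or the projected gradient steps of Lemma 4.1(b) from any $\mathcal M_1$ with finite objective. Then conclusions (a) and (c) of Theorem 3.4 hold, and every limit point is a KKT point of (3.1).*

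*Proof.* Let the steps of one loop have gains $\delta_1,\delta_2,\dots$ with sum $\delta$. A step with $\delta_j\ge\tau_k^2$ has $\sqrt{\delta_j}\le\delta_j/\tau_k$. At most $L_k$ steps remain, and we apply the Cauchy–Schwarz inequality to them. This gives

$$\sum_j\sqrt{\delta_j}\le\sqrt{L_k\delta}+\delta/\tau_k. \tag{4.1}$$

The move of the loop is at most the sum of the moves of its steps, and its residual is that of the last step. By Lemma 4.1 and (4.1), the run is admissible. Theorem 3.4 now gives everything except the KKT property for multiplicative steps.

Number all multiplicative steps of the run consecutively, and let $\mathcal Z_j$ be the normalized model before step $j$. By (3.3), (4.1), and $\sum h_k<\infty$, we have $\sum_j\operatorname{dist}(\mathcal Z_j,\mathcal Z_{j+1})<\infty$. Hence $\sum_j\|\mathcal Y_{j+1}-\mathcal Y_j\|<\infty$. A step in mode $n$ acts by

$$\lambda_r\mapsto q_r\lambda_r,\qquad a^{(n)}_{ir}\mapsto a^{(n)}_{ir}\,\Phi^{(n)}_{ir}/q_r. \tag{4.2}$$

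The inner product of the old $\mathcal Y$ with the outer product of the new $r$th columns is $\sum_ia_{ir}\Phi_{ir}^2/q_r$. This is at least $q_r$ by Jensen's inequality. Therefore
$$q_r(\mathcal Z_{j+1})\ge q_r(\mathcal Z_j)-\|\mathcal Y_{j+1}-\mathcal Y_j\|.$$
A bounded sequence with summable decreases converges, so $q_r(\mathcal Z_j)$ has a limit. The limit is at most one, since otherwise (4.2) would drive the positive weight $\lambda_r$ to infinity. This is the second condition in (3.2).

If $\lambda_r\to0$, column $r$ of $\mathbf D^{(n)}$ vanishes at every limit point, so the first condition holds in that column. Otherwise $q_r\to1$, and the $r$th columns of all $\mathbf A^{(n)}$ and $\boldsymbol\Phi^{(n)}$ converge. We then argue as Chi and Kolda do for a single subproblem. The entry $a^{(n)}_{ir}$ stays in $(0,1]$. It changes only at the infinitely many steps in mode $n$, where it is multiplied by factors tending to $\lim\Phi^{(n)}_{ir}$. So this limit is at most one, and $a^{(n)}_{ir}\to0$ if the limit is less than one. Thus (3.2) holds. ∎

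## 5. Solving the Subproblem Exactly

In this section $p=1$ and $\mathbf B^+$ is an arbitrary minimizer of $f_n$, so $\rho=0$. Let $S_i^{(n)}$ be the support of row $i$ of $\mathbf X_{(n)}$.

**Definition 5.1.** Mode $n$ is *regular* at a model if, for each $i$, those rows $r$ of $\boldsymbol\Pi^{(n)}(:,S_i^{(n)})$ for which $\Phi^{(n)}_{ir}=1$ are linearly independent.

Strict convexity of $f_n$, or equivalently [7, Assumption 3.2] for mode $n$, requires independence of all $R$ rows. Regularity can hold even when a slice has a single nonzero.

Write $\boldsymbol\Phi^+$ and $m^+_{\mathbf i}$ for the values after an update, and put $u_{\mathbf i}=m_{\mathbf i}/m^+_{\mathbf i}$ on $S$. Expanding $f_n$ gives
$$\delta=\langle\mathbf E-\boldsymbol\Phi^+,\mathbf B-\mathbf B^+\rangle+\sum_{\mathbf i\in S}x_{\mathbf i}(u_{\mathbf i}-1-\log u_{\mathbf i}).$$
At a minimizer, $\Phi^+_{ir}\le1$, and $b^+_{ir}=0$ wherever $\Phi^+_{ir}<1$. Together with Lemma 3.1, this yields

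$$\delta\ge\sum_{i,r}(1-\Phi^+_{ir})\,|b_{ir}-b^+_{ir}|+c\sum_{\mathbf i\in S}(m_{\mathbf i}-m^+_{\mathbf i})^2 . \tag{5.1}$$

**Lemma 5.2.** *If mode $n$ is regular at $\mathcal Z\in\Omega_\zeta$, then $d\le C\sqrt\delta$ for all exact mode-$n$ updates that start in $\Omega_\zeta$ sufficiently near $\mathcal Z$ and have sufficiently small gain.*

*Proof.* Otherwise there are such updates with starting models tending to $\mathcal Z$, with $\delta\to0$, and with $\delta/d^2\to0$. By (5.1), $m^+_{\mathbf i}-m_{\mathbf i}\to0$ on $S$, so $\boldsymbol\Phi^+\to\boldsymbol\Phi^{(n)}(\mathcal Z)$. Along a subsequence, $(\mathbf B-\mathbf B^+)/d$ tends to some $\mathbf H$ of norm one.

Divide (5.1) by $d^2$ and recall that $d$ is bounded. In the limit, $h_{ir}=0$ unless $\Phi_{ir}^{(n)}(\mathcal Z)=1$, and $\mathbf H\boldsymbol\Pi^{(n)}(\mathcal Z)$ vanishes on $S$. Regularity forces $\mathbf H=0$, a contradiction. ∎

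Call mode $n$ *regular in the limit* if it is regular at every limit point of the models from which the mode-$n$ updates start.

**Theorem 5.3** (Convergence with exact solves). *Suppose that every subproblem is solved exactly.*

*(a) If modes $1,\dots,N-2$ are regular in the limit, then $m_{\mathbf i}$ converges for each $\mathbf i\in S$, and every limit point of $\{\mathcal M_k\}$ is a KKT point.*

*(b) If all modes are regular in the limit, then also $\sum_k\operatorname{dist}(\mathcal M_k,\mathcal M_{k+1})<\infty$.*

*(c) If all modes are regular at one limit point $\mathcal M_*$ of $\{\mathcal M_k\}$ with $\boldsymbol\lambda_*>0$, then $\mathcal M_k\to\mathcal M_*$, and $\mathcal M_*$ is a KKT point.*

*Proof.* We use the schedule $L_k=\tau_k=1$. By Lemma 5.2 and compactness, all late updates in a mode that is regular in the limit satisfy $d\le C\sqrt\delta$. Part (b) therefore follows from Theorem 3.4.

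For (a), take the model reached after the first $N-2$ updates of sweep $k$. Let $\mathcal Z_k$ be the result of applying to it the step of Lemma 4.1(b) in mode $N-1$. This step is used only in the analysis. It gains no more than the exact update, so
$$f(\mathcal M_{k+1})\le f(\mathcal Z_k)\le f(\mathcal M_k).$$
Apply Lemma 3.5 to the last update of sweep $k-1$, the first $N-2$ updates of sweep $k$, and this step. The first move is not counted, so $\xi\le C\sqrt{\Delta_k}$. Consequently
$$e_{k+1}^\theta\le(f(\mathcal Z_k)-f_*)^\theta\le C\sqrt{\Delta_k}.$$
Lemma 3.6 gives $\sum\sqrt{\Delta_k}<\infty$, and (5.1) shows that $m_{\mathbf i}$ converges on $S$.

Let a subsequence of $\mathcal M_k$ tend to $\mathcal M_*$. We have $\operatorname{dist}(\mathcal M_k,\mathcal Z_k)\to0$, and $\min(\mathbf A^{(n)},\mathbf D^{(n)})\to0$ at $\mathcal Z_k$ by (3.5). So the first condition in (3.2) holds at $\mathcal M_*$ in each column of positive weight. It is trivial in the other columns. Exactness in mode $N$ gives $q_r(\mathcal M_k)\le1$ for $k\ge2$, which yields the second condition.

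Part (c) is the usual capture argument [2, 16]. Since $\boldsymbol\lambda_*>0$, closeness to $\mathcal M_*$ in $\operatorname{dist}$ is equivalent to closeness in $\Omega$. Applying Lemma 5.2 to the modes in turn gives a neighborhood $U$ of $\mathcal M_*$ such that $d\le C\sqrt\delta$ throughout each late sweep that starts in $U$. For these sweeps, Lemma 3.5 gives $e_k^\theta\le e_{k+1}^\theta+\sqrt{\Delta_k}\le C\sqrt{\Delta_k}$. By concavity of $t^{1-\theta}$,
$$\operatorname{dist}(\mathcal M_k,\mathcal M_{k+1})\le C\sqrt{\Delta_k}\le C\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big).$$
The right side telescopes. Starting from a late iterate close enough to $\mathcal M_*$, the run therefore never leaves $U$. It is then admissible, and Theorem 3.4 applies. ∎

Part (c) contains [7, Theorem 3.5]. Part (a) imposes no condition for matrices and a condition on a single mode for three-way tensors. For the SIAM data one may put the journal mode first, and the sparse author and term modes are then unrestricted.

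## 6. Examples of Misconvergence

We now prove the converse in Theorem 3.4.

### 6.1. Summable Tolerances

**Proposition 6.1.** *There is an $8\times8\times8$ tensor with entries in $\{1,3\}$ for which the following hold with $R=200$.*

*(a) For every schedule with $\sum\tau_k<\infty$, there is a run that is admissible for both values of $p$ and has $\rho\le\tau_k$ throughout sweep $k$. Its components do not converge, and none of its limit points is a KKT point.*

*(b) There is a periodic run with exact solves that contains no KKT point.*

*In both runs the weights are bounded away from zero.*

*Proof.* We construct a family of cycles along which $f$ varies, and let the run drift through the family.

*The data.* Let $V=\{0,1\}^3$ be the vertex set of a cube, and put $w(v)=(-1)^{v_1+v_2+v_3}$. Let $\mathcal E_n$ consist of the four edges parallel to axis $n$, and let $\ell_n(v)\in\mathcal E_n$ be the edge through $v$. Index mode $n$ by pairs $(\ell,\epsilon)\in\mathcal E_n\times\{\pm1\}$. An entry lies *over $v$* if its three edges meet at $v$. Write $\chi=\epsilon_1\epsilon_2\epsilon_3$. Let $\mathcal X$ equal $2+\chi$ over each vertex and $1$ elsewhere.

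*A curve of tensors.* For small $u$, let $g(u)$ be the analytic solution of
$$(2-u)g^2-g+u=0,\qquad g(0)=\tfrac12 .$$
Then $g'(0)=-\frac34$. Put $g_v(s)=g(sw(v))$ and $z_v(s)=sw(v)/g_v(s)$. Let $\mathcal M(s)$ equal $2-sw(v)+z_v(s)\chi$ over $v$ and $1$ elsewhere. The equation for $g$ gives
$$(2-sw(v)+z_v\chi)(1+g_v\chi)=2+\chi.$$
So $\mathcal Y$ equals $1+g_v(s)\chi$ over $v$ and $1$ elsewhere.

The entries of $\mathcal M(s)$ have constant sum. Hence
$$\varphi(s):=f(\mathcal M(s))=\text{const}+16\big[\psi(g(s))+\psi(g(-s))\big],\qquad\psi(g)=3\log(1+g)+\log(1-g).$$
Since $\psi'(\frac12)=0$ and $\psi''<0$, we have $\varphi'(0)=0$ and $\varphi''(0)<0$. Fix $s_0>0$ so small that, on $[s_0,2s_0]$,
$$\varphi'\le-c,\qquad\tfrac14\le g_v\le\tfrac34,\qquad12|z_v|\le1.$$

*The components.* For each $v$ we use one component of weight $8(1-sw(v))$ whose mode-$n$ column is uniform on the two indices $(\ell_n(v),\pm1)$. It contributes $1-sw(v)$ over $v$ and zero elsewhere.

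The other 192 components have weight $8/3$. Their mode-$n$ columns have the form $(1+\epsilon\,\alpha_n(\ell))/8$ for a *profile* $\alpha_n:\mathcal E_n\to[-1,1]$. Such a component has entries $\frac1{192}\prod_n(1+\epsilon_n\alpha_n(\ell_n))$. We divide these components into six *teams* of 32.

Each team has a *middle mode* $n$ and a parameter $s$. Its members are indexed by a face $Q$ of the cube perpendicular to axis $n$ and an assignment $\sigma$ of signs to the four edges of $Q$. Each mode of a team is either *off*, in which case its profiles are zero, or *on*, in which case they are

$$\begin{aligned}\alpha_m(\ell)&=\sigma(\ell)\ \text{ if }\ell\subset Q,\qquad\alpha_m(\ell)=0\ \text{ otherwise}&&(m\ne n),\\ \alpha_n(\ell_n(v))&=12\,z_v(s)\prod_{m\ne n}\sigma(\ell_m(v))&&(v\in Q).\end{aligned}\tag{6.1}$$

Expand $\prod_m(1+\epsilon_m\alpha_m(\ell_m))$ and sum over the 16 choices of $\sigma$. Every term containing one or two profiles cancels. The term containing all three survives only if the three edges meet at a vertex of $Q$. Each vertex lies in exactly one of the two faces $Q$. So a team contributes the constant $\frac16$, and it contributes an additional $z_v(s)\chi$ over each $v$ exactly when all three modes are on.

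*The run.* Number the updates $t=1,2,\dots$, so that update $t$ is in mode $t$ modulo 3 and in sweep $k=\lceil t/3\rceil$. Put $s_t=s_0$ for $t\le0$ and
$$s_t=s_{t-1}+\kappa\,\tau_{\lceil t/3\rceil}\qquad(t\ge1),$$
where $\kappa\ge0$ is small enough that all $s_t\le2s_0$.

For each integer $j$, team $j$ modulo 6 serves as *generation* $j$, with middle mode $j-1$ modulo 3 and parameter $s_j$. Updates $j-2,j-1,j$ switch its modes on, and updates $j+1,j+2,j+3$ switch them off. Each update switches only its own mode. Update $t$ also resets the eight vertex weights to parameter $s_t$. The initial model is the one prescribed by these rules after update $0$.

After update $t$, generation $t$ alone has all modes on. The model tensor is therefore $\mathcal M(s_t)$, and the gain is

$$\delta=\varphi(s_{t-1})-\varphi(s_t)\ge c\kappa\tau_k. \tag{6.2}$$

*The gradients.* For the vertex components, all entries of each $\boldsymbol\Phi^{(m)}$ equal one, by symmetry in the signs. For a team member after update $t$,

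$$\Phi^{(m)}(\ell,\epsilon)=1+\frac\epsilon{16}\sum_{v\in\ell}g_v(s_t)\prod_{m'\ne m}\alpha_{m'}(\ell_{m'}(v)). \tag{6.3}$$

Let $m$ be the mode just updated. Only generations $j=t-1$ and $j=t$ have both other modes on, and $m$ is the middle mode of neither. For them the sum in (6.3) is zero if $\ell\not\subset Q$. If $\ell\subset Q$, then by (6.1) the sum equals
$$12\,\sigma(\ell)\,s_j\sum_{v\in\ell}w(v)\frac{g_v(s_t)}{g_v(s_j)} .$$
The two ends of $\ell$ have opposite values of $w$, so this is $O(s_t-s_j)$. Thus $\|\mathbf E-\boldsymbol\Phi^{(m)}\|\le C\kappa\tau_k$, with $C$ independent of $\kappa$.

For small $\kappa>0$ we get $\rho\le\tau_k$ for both values of $p$. Since $d+\rho$ is bounded, (6.2) gives (3.4). For $\kappa=0$ the gradient of the subproblem vanishes at its output. Each solve is then exact, and the run has a period of two sweeps.

Finally, apply (6.3) to the middle mode of generation $t$. Exactly one end $v$ of $\ell$ lies in $Q$, so the entries are $1\pm g_v(s_t)/16$. Every iterate thus has a component of weight $8/3$ with an entry $\Phi^{(n)}_{ir}\ge1+\frac1{64}$. This persists at every limit point and violates (3.2). The components do not converge, because every mode of every team is switched once per sweep. ∎

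Part (b) shows that strict convexity cannot just be omitted from [7, Theorem 3.5]. It also shows that the condition on one mode cannot be omitted from Theorem 5.3(a) when $N=3$.

### 6.2. Schedules That Violate (S2)

**Proposition 6.2.** *If (S2) fails, some tensor with entries in $\{1,3\}$ has a run that is admissible for both values of $p$ and whose weights do not converge.*

*Proof.* Choose $\nu>0$ such that $L_k+1/(k\tau_k)\ge k^\nu$ infinitely often, and choose $N\ge3$ with $2/(N-2)<\nu$. Index each mode by $\epsilon_n=\pm1$, put $\chi=\prod_n\epsilon_n$, and let $\mathcal X=2-\chi$.

For each $\sigma\in\{\pm1\}^N$ with $\prod_n\sigma_n=1$, take a component of weight 2 with columns $(1+\sigma_n\alpha_n\epsilon_n)/2$, where $0<\alpha_n\le\frac12$. Add two components with uniform columns and weights $\omega$ and $2^N-\omega$, where $\omega\in[1,7]$. With $P=\prod_n\alpha_n$, the model tensor is $2+P\chi$, and
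$$f=\text{const}-2^{N-1}\big[\log(2+P)+3\log(2-P)\big],\qquad \frac{df}{dP}\ge1 .$$
Also $\mathcal Y=1-\chi/2+O(P)$, so $\|\mathbf E-\boldsymbol\Phi^{(n)}\|\le C\prod_{m\ne n}\alpha_m$. All entries of $\mathbf B$ are bounded away from zero, so the two values of $p$ give equivalent moves and residuals.

Put $\beta_1=\frac12$. Sweep $k$ lowers each $\alpha_n$ in turn from $\beta_k$ to $\beta_{k+1}\ge\beta_k/2$. Its first update also shifts $\omega$ by an amount of size $\mu_k$. There are two cases.

- If $\tau_k\le\beta_k^N$, take $\beta_{k+1}=\beta_k/2$ and $\mu_k=1$. Each update has $\delta\ge c\beta_k^N\ge c\tau_k$ and $d+\rho\le C$.
- Otherwise take $\beta_{k+1}=\beta_k-\beta_k^{N-1}$ and $\mu_k=\min(1,\sqrt{L_k}\,\beta_k^{N-1})$. Each update has $\delta\ge c\beta_k^{2N-2}$ and $d+\rho\le C\sqrt{L_k}\,\beta_k^{N-1}$.

In both cases (3.4) holds.

We claim that $\sum\mu_k=\infty$. This is clear if the first case occurs infinitely often. If it does not, the increments of $\beta_k^{2-N}$ are bounded, so $\beta_k\ge ck^{-1/(N-2)}$. Since $\tau_k>\beta_k^N$ for large $k$, we get $1/(k\tau_k)\le Ck^{2/(N-2)}$. Hence $L_k\ge k^\nu/2$ infinitely often. For each large such $k$ and for $k\le j<2k$,
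$$\mu_j\ge\min\big(1,\ ck^{\nu/2-1-1/(N-2)}\big)\ge1/k .$$
This proves the claim.

Start at $\omega=4$. Shift upward until $\omega>6$, then downward until $\omega<2$, and repeat. The weight $\omega$ stays in $[1,7]$ and does not converge. ∎

Propositions 6.1 and 6.2 complete the proof of Theorem 3.4.

## 7. Conclusions & Future Work

With a suitable stopping rule, the components of CP-APR converge to those of a KKT point for every data tensor and rank. The inner loops may grow without bound and their tolerances may tend to zero. Conditions (S1) and (S2) describe exactly the schedules for which (3.4) guarantees convergence. For exact solves some regularity is necessary, but $N-2$ regular modes suffice for stationarity and for convergence of the fitted values at the nonzero counts.

Our examples establish sharpness over the class of admissible solvers. They are not generated by multiplicative steps, and we do not know whether that particular solver tolerates faster schedules. The analysis is in exact arithmetic and does not cover the fixed-size correction of inadmissible zeros in [7], which can increase the objective. It would also be useful to bound the exponent $\theta$ in terms of the size and rank of the model.

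## Appendix A. Proof of Lemma 3.1

Let $\bar x=\sum_{\mathbf i}x_{\mathbf i}$ and $\bar\lambda=\sum_r\lambda_r=\sum_{\mathbf i}m_{\mathbf i}$. As in [7], on $\Omega_\zeta$ we have $\zeta\ge\bar\lambda-\bar x\log\bar\lambda$. So $m_{\mathbf i}\le\bar\lambda\le C$ for some $C\ge1$. For $\mathbf i\in S$ it follows that $-x_{\mathbf i}\log m_{\mathbf i}\le\zeta+\bar x\log C$, and hence $m_{\mathbf i}\ge c$. These bounds define a compact subset of $\Omega$ on which $f$ is continuous. Thus $\Omega_\zeta$ is compact.

The same bounds make $\mathcal Y$ a bounded Lipschitz function of the model tensor, and $\|\mathcal M-\mathcal M'\|_1\le\operatorname{dist}(\mathcal M,\mathcal M')$. It follows that $\boldsymbol\Phi^{(n)}$ is bounded and continuous. Finally,
$$D^{(n)}_{ir}=\sum_j\big(1-(\mathbf Y_{(n)})_{ij}\big)\,\lambda_r\pi^{(n)}_{rj}.$$
Here $\lambda_r\pi^{(n)}_{rj}$ is the sum of a mode-$n$ fiber of $\mathcal T_r$. Both factors in each term are therefore bounded and Lipschitz with respect to $\operatorname{dist}$. ∎

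## Appendix B. Proof of Lemma 4.1

(a) No slice of $\mathcal X$ is zero, so $\boldsymbol\Phi>0$ and positivity is preserved. The lower bound on the gain is the classical majorization estimate; see [12, 8]. Jensen's inequality gives
$$\log\frac{m^+_{ij}}{m_{ij}}=\log\sum_r\frac{b_{ir}\pi_{rj}}{m_{ij}}\Phi_{ir}\ge\sum_r\frac{b_{ir}\pi_{rj}}{m_{ij}}\log\Phi_{ir}.$$
Multiply by $x_{ij}$, sum, and use $\log t\ge2(1-t^{-1/2})$. This yields
$$\delta\ge\sum_{i,r}\Big(b_{ir}-b^+_{ir}+b^+_{ir}\log\frac{b^+_{ir}}{b_{ir}}\Big)\ge\sum_{i,r}\Big(\sqrt{b_{ir}}-\sqrt{b^+_{ir}}\Big)^2=d^2 .$$
For the residual, use the entrywise identity
$$\sqrt{b^+}\,(1-\Phi)=\big(\sqrt b-\sqrt{b^+}\big)\sqrt\Phi\,\big(1+\sqrt\Phi\big).$$
The matrix $\boldsymbol\Phi$ is bounded. Since $\boldsymbol\Pi$ is unchanged by the step, Lemma 3.1 and (3.3) give $\|\boldsymbol\Phi^+-\boldsymbol\Phi\|\le Cd$. Hence $\rho\le Cd\le C\sqrt\delta$.

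(b) By Lemma 3.1, $\nabla f_n(\mathbf B)$ is bounded, and $\nabla f_n$ is $\beta$-Lipschitz on a ball about $\mathbf B$. The constant $\beta$ and the radius can be chosen uniformly over $\Omega_\zeta$. Take $\mu\le1/\beta$ so small that the step stays in this ball. By the definition of projection,
$$(\mathbf B-\mathbf B^+)/\mu-\nabla f_n(\mathbf B)$$
lies in the normal cone of the orthant at $\mathbf B^+$. This gives $\rho\le(1/\mu+\beta)d$ and $\langle\nabla f_n(\mathbf B),\mathbf B-\mathbf B^+\rangle\ge d^2/\mu$. The second inequality implies $\delta\ge d^2/\mu-\beta d^2/2\ge d^2/(2\mu)$. ∎
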